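# Optimal Sketching Sizes for Generalized Matrix Regression with Applications in Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many large-scale matrix approximations end by fitting a core matrix, that is, by solving the generalized matrix regression (GMR) problem $\min_X\|A-CXR\|_F$. Ye, Wang, Zhang and Zhang showed that sketching sizes of order $\epsilon^{-1/2}$ give a $(1+\epsilon)$-relative error when a residual ratio $\rho$ is large. Their worst-case sizes are of order $\epsilon^{-1}$. We give an estimator that attains the order $\epsilon^{-1/2}$ on every input and needs no subspace embedding. More generally, a $(1+\epsilon)$-approximation from any $q$-dimensional linear space of matrices can be computed in polynomial time from $O(\sqrt{q/\epsilon})$ oblivious products with $A$ and $A^T$. This proves a conjecture of Amsel et al., and we give matching lower bounds. As applications, we obtain a kernel approximation whose cost does not depend on $\rho$, and a single-pass rank-$k$ SVD from $O(k/\epsilon)$ non-adaptive products.

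## 1 Introduction

Data matrices are often too large to factor, or even to read twice. Sketching replaces such a matrix by a small random image, and is now a standard approach to regression and low-rank approximation (Clarkson and Woodruff, 2009, 2013; Halko et al., 2011). This paper concerns the GMR problem

$$\mathrm{OPT}=\min_{X}\|A-CXR\|_F,\qquad A\in\mathbb R^{m\times n},\ C\in\mathbb R^{m\times c},\ R\in\mathbb R^{r\times n}.\tag{1.1}$$

Its solution $C^\dagger AR^\dagger$ is the best core matrix of a CUR decomposition or a randomized SVD. In a stream, $C$ and $R$ are known only after $A$ has been discarded. The core must then be recovered from *oblivious* sketches, which are drawn independently of $A$, $C$ and $R$.

The Fast GMR method of Ye et al. (2019) returns $(S_CC)^\dagger S_CAS_R^T(RS_R^T)^\dagger$, where $S_C$ and $S_R$ have $s_c$ and $s_r$ rows. Put $P=CC^\dagger$, $Q=R^\dagger R$ and

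$$\rho=\frac{\mathrm{OPT}}{\|(I-P)AQ\|_F+\|PA(I-Q)\|_F}.$$

Their main theorem gives error $(1+\epsilon)\mathrm{OPT}$ when $s_c$ is of order $\max\{c/\sqrt\epsilon,\ c/(\epsilon\rho^2)\}$ plus the size of a subspace embedding, and likewise for $s_r$. The order $\epsilon^{-1/2}$ therefore requires $\rho\gtrsim\epsilon^{-1/4}$.

We remove both $\rho$ and the embedding term. To do so, we use the one-sided sketches $S_CA$ and $AS_R^T$ as well as $S_CAS_R^T$. The results are the following.

1. For every $A,C,R$, the sizes $O(c/\sqrt\epsilon)$ and $O(r/\sqrt\epsilon)$ suffice. This holds for stacks of each of the five sketch types considered by Ye et al. (Theorem 1).
2. For every $q$-dimensional linear space of matrices, oblivious sketches with $O(\sqrt{q/\epsilon})$ rows and $O(\log\log q)$ nonzeros per column give a $(1+\epsilon)$-relative error in polynomial time (Theorem 2).
3. These sizes are optimal up to constants, and no estimator based on an oblivious $S_CAS_R^T$ alone attains them (Theorem 3).
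4. The core of a symmetric positive semi-definite (SPSD) approximation can be computed from $O(c^2/\epsilon)$ entries in $O(nc^2+c^3/\epsilon)$ time, whatever the value of $\rho$ (Theorem 4).
5. A rank-$k$ approximation with $(1+\epsilon)$-relative error can be computed in one pass from $O(k/\epsilon)$ matrix-vector products (Theorem 5).

**More Related Literature.** Worst-case sizes $O(c/\epsilon)$ and $O(r/\epsilon)$ for GMR appear in Ye et al. (2016). Tropp et al. (2019) analyze the Gaussian core sketch, and Niu et al. (2026) study and reduce the bias of the sampled one.

For general linear families, the closest result is that of Amsel et al. (2026). They obtain error $(3+\epsilon)\mathrm{OPT}+\alpha\|A\|_F$ from $\tilde O(\sqrt{q\log(1/\alpha)}/\epsilon^2)$ adaptive products by searching a net of the family. An update to their paper improves $3+\epsilon$ to $1+\epsilon$ for finite families. For purely relative error they record the bound $O(q/\epsilon)$ and conjecture $\tilde O(\sqrt q/\mathrm{poly}(\epsilon))$. They also ask for a polynomial-time algorithm. Theorem 2 settles both points, without logarithms or adaptivity. The bound $O(\sqrt{q/\epsilon})$ was known for fixed sparsity patterns; see Musco and Ramesh (2026) and the references there.

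Our method has two ingredients, each with precedents. The first is a three-term combination whose error is a product of two errors. It is the Boolean sum of blending interpolation (Gordon, 1971), and the same principle underlies doubly robust estimation (Robins et al., 1994). Chen et al. (2026) use it in Hutch# to estimate $\|A\|_F^2$, and our inequality (B.1) is a bilinear version of their variance bound. By itself, this combination gives only additive error for a general family.

The second ingredient is recovery in rounds with fresh sketches. Shrinking rounds appear in multilevel hashing (Broder and Karlin, 1990) and sparse recovery (Gilbert et al., 2010), and Musco and Ramesh (2026) peel the rows and columns of a sparsity pattern. Our new step is to peel *eigenspaces* of a sketched Gram matrix. This turns a second-moment bound into a relative-error bound for an arbitrary subspace, at a constant-factor cost (Lemma 2).

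## 2 Preliminary

Section 2.1 fixes notation and costs, and Section 2.2 describes the sketches.

### 2.1 Notation

We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. A best rank-$k$ approximation of $A$ is $A_k$, and $\mathrm{nnz}(A)$ is the number of nonzeros. Throughout, $0<\epsilon<1$. Costs count arithmetic operations, with classical matrix multiplication and cubic-time eigendecomposition.

After discarding dependent columns of $C$ and rows of $R$, write $C=UT_C$ and $R^T=VT_R$. Here $U,V$ have orthonormal columns and $T_C,T_R$ are invertible, so $P=UU^T$ and $Q=VV^T$.

If $B^\star$ is the orthogonal projection of $A$ onto a linear space $\mathcal F$, then

$$\|A-B\|_F^2=\|A-B^\star\|_F^2+\|B-B^\star\|_F^2\qquad(B\in\mathcal F).\tag{2.1}$$

Hence $\|B-B^\star\|_F^2\le2\epsilon\|A-B^\star\|_F^2$ implies a $(1+\epsilon)$-relative error. For GMR, $B^\star=UY^\star V^T$ with $Y^\star=U^TAV$.

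### 2.2 Matrix Sketching

We use five distributions for $S\in\mathbb R^{s\times m}$. The last four are oblivious.

**Leverage score sampling.** Let $U$ have $d$ orthonormal columns. Each row of $S$ independently equals $e_i^T/\sqrt{sp_i}$ with probability $p_i=\|U_{i,:}\|^2/d$.

**Gaussian projection.** The entries are independent $\mathcal N(0,1/s)$.

**SRHT.** Sample $s$ rows of a $\pm1$ Hadamard matrix uniformly with replacement, keep $m$ columns, give the columns independent random signs, and divide by $\sqrt s$.

**Count sketch and OSNAP.** The columns are independent. Each has $p$ uniformly placed nonzeros $\pm1/\sqrt p$ with independent random signs. Count sketch is the case $p=1$.

We need only the following standard moment bounds.

**Lemma 1.** *For the four oblivious types and every fixed $B\in\mathbb R^{m\times m}$,*

$$\mathbb E\langle B,I-S^TS\rangle^2\le\frac2s\|B\|_F^2.\tag{2.2}$$

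*For all five types, every fixed $U$ with $d$ orthonormal columns and every fixed $x$,*

$$\mathbb E\,U^TS^TSx=U^Tx,\qquad \mathbb E\|U^T(I-S^TS)x\|^2\le\frac{2d}s\|x\|^2.\tag{2.3}$$

*In (2.3), leverage score sampling is with respect to $U$.*

A **stacked sketch** of size $s$ and depth $J$ consists of freshly drawn blocks $S_0,\dots,S_{J-1}$, where $S_j$ is a sketch with $\lceil2^{-j}s\rceil$ rows. It has at most $2s+J$ rows in total. With count sketch blocks, it has $J$ nonzeros per column. For $0<\theta\le10^{-6}$ we use the depth

$$J(d,\theta)=\max\Big\{1,\Big\lceil\log_{3/2}\Big(1+\frac{\log d}{\log(1/\theta)}\Big)\Big\rceil\Big\}=O(\log\log(d+2)).$$

We fix $\kappa=2\cdot10^7$. No attempt is made to optimize constants.

## 3 Optimal Generalized Matrix Regression

Suppose that $L_C$ approximates $U^T$ and that $L_CA$ can be computed from $S_CA$. Let $L_R$ approximate $V^T$ in the same way. Fast GMR estimates $Y^\star$ by a matrix of the form $L_CAL_R^T$. Its error has terms linear in $L_C-U^T$ and in $L_R-V^T$, and these are the source of $\rho$. We use instead

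$$\hat Y=L_CAV+U^TAL_R^T-L_CAL_R^T,\tag{3.1}$$

for which the linear terms cancel:

$$\hat Y-Y^\star=-(L_C-U^T)\,A\,(L_R-V^T)^T.\tag{3.2}$$

It remains to construct $L_C$ when $S_C$ is not a subspace embedding. Algorithm 1 receives symmetric matrices $\Phi_j$ that stand in for the identity, such as $S_j^TS_j$. Round $j$ solves for the directions on which $\Phi_j$ is well invertible and passes the others to the next round.

> **Algorithm 1: Spectral peeling.**
>
> 1. **Input:** $U$ with $d$ orthonormal columns, symmetric $\Phi_0,\dots,\Phi_{J-1}$, and the vectors $U^T\Phi_jx$.
> 2. Set $W_0=I_d$ and $y_0=0$. For $j=0,\dots,J-1$, perform steps 3–5. They change nothing once $W_j$ has no columns.
> 3. Diagonalize $H_j=W_j^TU^T\Phi_jUW_j$. Let the diagonal matrix $\Lambda_j$ hold the eigenvalues that are at least $1/2$. Let $Z_j$ hold their orthonormal eigenvectors, and $Z_j'$ the remaining ones.
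> 4. Set $F_j=W_jZ_j$ and $W_{j+1}=W_jZ_j'$.
> 5. Set $y_{j+1}=y_j+F_j\Lambda_j^{-1}F_j^TU^T\Phi_j(x-Uy_j)$.
> 6. **Output:** $Lx:=y_J$.

The matrices $W_j$ do not depend on $x$, and $L$ is linear. With leverage score sampling, block $j$ is drawn with respect to $UW_j$. Thus all sketches can be fixed before $A$ is read.

> **Algorithm 2: The corrected GMR method.**
>
> 1. **Input:** $A,C,R$ and sizes $s_c,s_r$.
> 2. Draw independent stacked sketches $S_C,S_R$ of sizes $s_c,s_r$ and depths $J(c,8c/s_c)$, $J(r,8r/s_r)$.
> 3. Compute $S_CC$, $RS_R^T$, $C^TC$, $RR^T$, and the three sketches $S_CAS_R^T$, $S_CAR^T$, $C^TAS_R^T$.
> 4. Let $L_C$ be the map of Algorithm 1 for $U$ and $\Phi_j=S_{C,j}^TS_{C,j}$. Define $L_R$ likewise from $V$ and $S_R$.
> 5. **Output:** $\hat X=T_C^{-1}\hat YT_R^{-T}$, with $\hat Y$ as in (3.1).

### 3.1 Error Analysis and Computation Complexity

**Theorem 1.** *Let $A,C,R$ be any fixed matrices, and let the blocks be of any of the five types in Section 2.2. Suppose that*

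$$s_c\ge\kappa c,\qquad s_r\ge\kappa r,\qquad s_cs_r\ge\kappa\,cr/\epsilon.$$

*In particular, one may take $s_c=O(c/\sqrt\epsilon)$ and $s_r=O(r/\sqrt\epsilon)$. With probability at least $0.95$, Algorithm 2 returns $\hat X$ with*

$$\|A-C\hat XR\|_F\le(1+\epsilon)\min_X\|A-CXR\|_F$$

*in time $O(s_cc^2+s_rr^2+s_cs_r\min(c,r))+T_{\rm sketch}$, where $T_{\rm sketch}$ is the cost of steps 2 and 3.*

**Table 1.** Order of $s_c$, with $b=\max\{c/\sqrt\epsilon,\ c/(\epsilon\rho^2)\}$ and $\gamma>0$ a constant. The bounds for $s_r$ are analogous.

| Sketch | Ye et al. (2019) | Theorem 1 (stacked) |
|---|---|---|
| Leverage sampling | $b+c\log c$ | $c/\sqrt\epsilon$ |
| Gaussian projection | $b$ | $c/\sqrt\epsilon$ |
| SRHT | $b+c\log c$ | $c/\sqrt\epsilon$ |
| Count sketch | $b+c^2$ | $c/\sqrt\epsilon$ |
| OSNAP | $b+c^{1+\gamma}$ | $c/\sqrt\epsilon$ |

**Remark 1.** The three sketches of $A$ hold $O(cr/\epsilon)$ numbers, against a worst case of order $cr/\epsilon^2$ for Fast GMR. The price is a larger $T_{\rm sketch}$. Given $S_CA$ and $AS_R^T$, the additional products cost $O((s_r+c)\mathrm{nnz}(C)+(s_c+r)\mathrm{nnz}(R))$. With sampling, whole rows and columns of $A$ are read. Section 4 gives a variant that reads only $O(cr/\epsilon)$ entries.

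**Remark 2.** Gaussian sketches need neither stacking nor large constants. Take single blocks with $s_c\ge c+2$ and $s_r\ge r+2$, and put $L_C=(S_CU)^\dagger S_C$ and $L_R=(S_RV)^\dagger S_R$. Then $L_C-U^T=(S_CU)^\dagger\cdot S_C(I-P)$ is a product of independent factors. By (3.2) and the mean of the inverse Wishart distribution,

$$\mathbb E\|A-C\hat XR\|_F^2=\mathrm{OPT}^2+\frac{c}{s_c-c-1}\cdot\frac{r}{s_r-r-1}\,\|(I-P)A(I-Q)\|_F^2 .$$

**Remark 3.** With $O(c)$ rows, optimal oblivious subspace embeddings use $O(\log c)$ nonzeros per column (Heidary, 2026). Even one-sided injectivity needs $\tilde\Omega(\sqrt{\log c})$ under an overlap condition (Beretta et al., 2026). Our count sketch stack has $O(\log\log c)$ nonzeros per column, and $O(1)$ if $s_c\ge 8c^{1+\gamma}$. There is no conflict, since Algorithm 1 uses $C^TC$ and does not solve the sketched least squares problem.

### 3.2 Extensions

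The core is often required to be symmetric, diagonal, banded or Toeplitz, and some models have the form $\sum_iC_iX_iR_i$. In each case the approximants form a linear space $\mathcal F$, which need not have a product structure. We handle this by peeling in the space of matrices itself.

Let $U$ represent an orthonormal basis of $\mathcal F$, take $x=A$, and run Algorithm 1 with the self-adjoint maps

$$\Phi_j(B)=B-(I-S_{C,j}^TS_{C,j})\,B\,(I-S_{R,j}^TS_{R,j}).\tag{3.3}$$

Expanding the product shows that $\Phi_j(A)$ can be computed from $S_{C,j}A$ and $AS_{R,j}^T$. Let $\hat B\in\mathcal F$ be the matrix with coordinates $y_J$.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ be any fixed matrix, and let $\mathcal F\subseteq\mathbb R^{m\times n}$ be any fixed linear space of dimension $q\ge1$. Let $S_C,S_R$ be independent oblivious stacked sketches whose sizes satisfy*

$$s_cs_r\ge\kappa q/\epsilon,$$

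*both of depth $J=J(q,16q/(s_cs_r))$. With probability at least $0.95$,*

$$\|A-\hat B\|_F\le(1+\epsilon)\min_{B\in\mathcal F}\|A-B\|_F .$$

*Given $S_CA$, $AS_R^T$ and a basis of $\mathcal F$, the time is $O(Jqmn(q+s_c+s_r))$. Taking $s_c=s_r$, a total of $O(\sqrt{q/\epsilon})$ non-adaptive products with $A$ and $A^T$ suffices.*

The sketches depend on $\mathcal F$ only through $q$. Problem (1.1) is a special case with $q=cr$.

### 3.3 Lower Bounds

In the next theorem, $s_c,s_r\ge0$ are the actual numbers of rows. A method *succeeds* if, on every input, it attains a $(1+\epsilon)$-relative error with probability at least $0.9$. Its running time is unrestricted.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following properties. In (a) and (b), the sketches have any distribution independent of $(A,C,R)$, the method knows $C,R,S_C,S_R$, and $m\ge100(s_c+c)$, $n\ge100(s_r+r)$.*

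*(a) A method that succeeds for GMR from $S_CA$ and $AS_R^T$ has $(s_c+c)(s_r+r)\ge c_0\,cr/\epsilon$.*

*(b) A method that succeeds for GMR from $S_CAS_R^T$ alone has $s_c+c\ge c_0c/\epsilon$ and $s_r+r\ge c_0r/\epsilon$.*

*(c) For every $q\ge1$ and $\epsilon\le1/4800$, there is a $q$-dimensional space $\mathcal F$ for which success requires at least $c_0\sqrt{q/\epsilon}$ products with $A$ and $A^T$. This holds even if the products are adaptive and depend on $\mathcal F$.*

Part (a) matches the whole trade-off between $s_c$ and $s_r$ in Theorem 1, and part (c) matches Theorem 2. Part (b) shows that information beyond $S_CAS_R^T$ is necessary. Some restriction such as obliviousness is needed in (a) and (b), since $S_C=U^T$ and $S_R=V^T$ solve the problem exactly.

## 4 Application to SPSD Matrix Approximation

For a kernel matrix $K\in\mathbb R^{n\times n}$, each entry costs a kernel evaluation. Given $c$ columns $C$, we want an SPSD core $X$ with $K\approx CXC^T$ from few further entries.

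### 4.1 Entry Efficient Matrix Approximation

We state the method for general GMR. Peeling gives a constant-factor solution from $O(cr)$ entries. One step of iterative refinement, averaged over small independent blocks, then gives the required accuracy.

> **Algorithm 3: GMR from sampled blocks.**
>
> 1. Compute $U$ and $V$. Build $L_C,L_R$ as in Algorithm 2, using leverage score sampling with $s_c=\kappa c$ and $s_r=\kappa r$. Set $Y^{(0)}=L_CAL_R^T$.
> 2. Let $t=\lceil300/\epsilon\rceil$. For $i\le t$, draw independent leverage score samples $S_i\in\mathbb R^{c\times m}$ for $U$ and $S_i'\in\mathbb R^{r\times n}$ for $V$.
> 3. Set $Y^{(1)}=Y^{(0)}+\frac1t\sum_i(S_iU)^T\,S_i(A-UY^{(0)}V^T)S_i'^T\,(S_i'V)$.
> 4. If $A$ is SPSD and $R=C^T$, with $V=U$, replace $Y^{(1)}$ by its projection onto the SPSD cone.
> 5. **Output:** $\hat X=T_C^{-1}Y^{(1)}T_R^{-T}$.

**Theorem 4.** *For any $A,C,R$, Algorithm 3 reads $O(cr/\epsilon)$ entries of $A$. With probability at least $0.95$, it attains $\|A-C\hat XR\|_F\le(1+\epsilon)\mathrm{OPT}$ in time*

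$$O\big(mc^2+nr^2+cr(c+r)/\epsilon\big).$$

*If $A=K$ is SPSD and $R=C^T$, then $\hat X$ is SPSD. Including the columns $C$, the number of entries evaluated is $nc+O(c^2/\epsilon)$.*

### 4.2 Comparison with Previous Work

Beyond the columns $C$, Wang et al. (2016) evaluate $O(nc^2/\epsilon)$ entries. The bound of Ye et al. (2019) is $c^2\max\{\epsilon^{-1},\epsilon^{-2}\rho^{-4}\}$. Theorem 4 attains the first term of this maximum on every input.

The entry count alone is not new. It follows from general active regression (Chen and Price, 2019), and up to logarithms from Kronecker leverage sampling (Diao et al., 2019). The gain is in the solving time, because the entries lie in blocks. For $c=r$, the solver of Fahrbach et al. (2022) incurs the cost of a $c\times(c^2/\epsilon)\times c$ matrix product. This is $c^4/\epsilon$ classically, against $c^3/\epsilon$ here. Their preprocessing is cheaper, since it avoids exact orthonormal bases.

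## 5 Application in Single-Pass SVD

We now apply (3.1) when $C$ and $R$ are themselves sketches of $A$.

### 5.1 Algorithm Description

Range sketches with $c=r=O(k/\epsilon)$ capture a good rank-$k$ approximation. Theorem 1 would then call for sizes $O(k/\epsilon^{3/2})$. Smaller sizes are enough, because the error (3.2) is centered and spread over all directions, so truncation to rank $k$ discards most of it.

> **Algorithm 4: Corrected single-pass SVD.**
>
> 1. **Input:** $A$, a rank $k$, and an even integer $d$ with $4k\le d<\min(m,n)$.
> 2. Draw independent standard Gaussian $\Omega\in\mathbb R^{n\times d}$, $\Psi\in\mathbb R^{d\times m}$, $S_C\in\mathbb R^{2d\times m}$ and $S_R\in\mathbb R^{2d\times n}$.
> 3. In one pass, accumulate $A\Omega$, $\Psi A$, $S_CA$ and $AS_R^T$.
> 4. Compute $U,V$ with $d$ orthonormal columns whose ranges contain those of $A\Omega$ and $(\Psi A)^T$.
> 5. Form $\hat Y$ by (3.1) with $L_C=(S_CU)^\dagger S_C$ and $L_R=(S_RV)^\dagger S_R$.
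> 6. **Output:** $\hat A=U\hat Y_kV^T$, in factored form.

If the required $d$ is at least $\min(m,n)$, then $d$ products reveal $A$ exactly.

### 5.2 Algorithm Analysis

**Theorem 5.** *There is an absolute constant $\kappa'$ such that, for every $A$ and $d\ge\kappa'k/\epsilon$, Algorithm 4 returns a matrix of rank at most $k$ with*

$$\|A-\hat A\|_F\le(1+\epsilon)\|A-A_k\|_F$$

*with probability at least $0.9$. For $d=\Theta(k/\epsilon)$, it uses $6d=O(k/\epsilon)$ non-adaptive products, $O((m+n)k/\epsilon)$ space, and $O(\mathrm{nnz}(A)k/\epsilon+(m+n)k^2/\epsilon^2)$ time.*

### 5.3 Comparison with Previous Work

The generalized Nyström method (Clarkson and Woodruff, 2009; Tropp et al., 2017) uses $O(k/\epsilon^2)$ products. Epperly and Webber (2026) show that this order is sharp for that method. The algorithm of Ye et al. (2019) has a core sketch of side at least $\max\{k/\epsilon^{3/2},k/(\epsilon^2\rho^2)\}$, and its output has rank of order $k/\epsilon$. Boutsidis et al. (2016) obtain rank $k$ in space $O((m+n)k/\epsilon+\mathrm{poly}(k/\epsilon))$, but the side of their core sketch also grows faster than $1/\epsilon$.

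To our knowledge, Theorem 5 is the first non-adaptive bound of $O(k/\epsilon)$ products, which is the order used by the two-pass randomized SVD. Adaptive multi-pass methods need fewer (Bakshi et al., 2022). Since our proof uses Gaussian sketches, it does not give input-sparsity time.

## 6 Conclusion

Sketching sizes of order $\epsilon^{-1/2}$ suffice for every GMR problem and for every linear family of matrices, and the resulting bounds are optimal up to constants. The proofs combine a cancellation of first-order errors with a peeling procedure that needs only second moments. The same tools improve kernel approximation and single-pass SVD. We have not run experiments, and the constants proved for non-Gaussian sketches are too large to guide an implementation.

## Appendix A. Proof of Theorem 1

We first verify the moment bounds and then analyze Algorithm 1.

**Proof of Lemma 1.** For Gaussian $S$, the left side of (2.2) is the variance of an average of $s$ independent Gaussian quadratic forms. It equals $\frac2s\|(B+B^T)/2\|_F^2$.

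For SRHT, count sketch and OSNAP, put $w_{ij}=(S^TS)_{ij}$. Then $w_{ii}=1$, and $\mathbb Ew_{ij}^2=1/s$ for $i\ne j$. Indeed, for SRHT, $w_{ij}$ is up to sign an average of $s$ independent uniform signs. For OSNAP, two columns share $p^2/s$ positions on average, and each contributes variance $1/p^2$. Flipping the sign of a column preserves the law of $S$, so $\mathbb Ew_{ij}w_{kl}=0$ for distinct pairs $i<j$ and $k<l$. Hence

$$\mathbb E\langle B,I-S^TS\rangle^2=\frac1s\sum_{i<j}(B_{ij}+B_{ji})^2\le\frac2s\|B\|_F^2 .$$

All four types have $\mathbb ES^TS=I$. Summing (2.2) over $B=ux^T$, with $u$ a column of $U$, gives (2.3).

For leverage score sampling, $U^TS^TSx$ is an average of $s$ independent vectors. Each has mean $U^Tx$ and second moment $\sum_{p_i>0}\|U_{i,:}\|^2x_i^2/p_i\le d\|x\|^2$. ∎

Write $U_j=UW_j$, and let $d_j$ be its number of columns. Let $\mathbb E_j$ denote expectation given all randomness of the rounds before $j$. This randomness determines $U_j$ and, for fixed $x$, also $y_j$.

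**Lemma 2 (Peeling).** *Let $0<\theta\le10^{-6}$, $J=J(d,\theta)$ and $\theta_j=4^j\theta d_j/d$. Suppose that for every $j<J$ and every vector $z$ determined by the earlier rounds,*

$$\mathbb E_j\|U_j^T(I-\Phi_j)z\|^2\le\frac{\theta_j}4\|z\|^2.\tag{A.1}$$

*Then there is an event $\mathcal G$ of probability at least $0.99$, not depending on $x$, on which $d_j\le4^{-j}d$ for all $j\le J$. For every fixed $x$,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Lx-U^Tx\|^2\big]\le2\theta\,\|(I-UU^T)x\|^2 .$$

*Proof.* **The remaining dimension.** Each eigenvalue of $H_j$ below $1/2$ contributes more than $1/4$ to $\|I-H_j\|_F^2$. Applying (A.1) to the columns of $U_j$ gives

$$\mathbb E_jd_{j+1}\le4\,\mathbb E_j\|U_j^T(I-\Phi_j)U_j\|_F^2\le\theta_jd_j .$$

Therefore $\mathbb E_j\theta_{j+1}\le4\theta_j^2$.

Put $t_j=\theta^{(3/2)^j}$ and $\mathcal G_j=\{\theta_i\le t_i\text{ for all }i\le j\}$. The event $\mathcal G_j$ is determined by the rounds before $j$, and $\mathcal G_0$ is certain. By Markov's inequality,

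$$\Pr(\mathcal G_j\setminus\mathcal G_{j+1})\le4t_j^2/t_{j+1}=4\sqrt{t_j}.$$

Since $t_{j+1}\le10^{-3}t_j$, these probabilities sum to less than $0.01$. Let $\mathcal G=\mathcal G_J$. On this event $d_j\le4^{-j}d\,t_j/\theta\le4^{-j}d$. The choice of $J$ gives $t_J/\theta\le1/d$, so $d_J\le4^{-J}<1$. Thus $d_J=0$ on $\mathcal G$.

**One round.** Define

$$z_j=x-Uy_j-U_jU_j^Tx,\qquad\text{so that } z_0=(I-UU^T)x.$$

The vector $y_j$ lies in the span of $F_0,\dots,F_{j-1}$, which is orthogonal to $W_j$. Hence $U_j^Tz_j=0$.

Put $O_j=UF_j=U_jZ_j$. Then $O_j^T\Phi_jU_j=Z_j^TH_j=\Lambda_jZ_j^T$ and $O_j^Tz_j=0$. Consequently,

$$O_j^T\Phi_j(x-Uy_j)=O_j^T\Phi_j(U_jU_j^Tx+z_j)=\Lambda_jO_j^Tx-O_j^T(I-\Phi_j)z_j .$$

Step 5 of Algorithm 1 therefore reads

$$Uy_{j+1}=Uy_j+O_jO_j^Tx-\xi_j,\qquad \xi_j=O_j\Lambda_j^{-1}O_j^T(I-\Phi_j)z_j .$$

Since $U_jU_j^T=O_jO_j^T+U_{j+1}U_{j+1}^T$, we get $z_{j+1}=z_j+\xi_j$. The vector $\xi_j$ is orthogonal to $z_j$ and to every other $\xi_i$. By $\|\Lambda_j^{-1}\|_2\le2$ and (A.1),

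$$\mathbb E_j\|\xi_j\|^2\le\theta_j\|z_j\|^2 .$$

**Summing the errors.** Let $a_j=\mathbb E[\mathbf 1_{\mathcal G_j}\|z_j\|^2]$. The last display gives $\mathbb E[\mathbf 1_{\mathcal G_j}\|\xi_j\|^2]\le t_ja_j$ and $a_{j+1}\le(1+t_j)a_j$. On $\mathcal G$ we have $d_J=0$, so $U(U^Tx-Lx)=z_J-z_0=\sum_j\xi_j$. Thus

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Lx-U^Tx\|^2\big]\le\sum_{j<J}t_ja_j\le\Big(\prod_{j<J}(1+t_j)-1\Big)\|z_0\|^2\le2\theta\|z_0\|^2,$$

where the last step uses $\sum_jt_j\le1.002\,\theta$. ∎

**Proof of Theorem 1.** Block $j$ of $S_C$ has at least $2^{-j}s_c$ rows. By (2.3), condition (A.1) holds with $d=c$ and $\theta=8c/s_c\le10^{-6}$. Apply Lemma 2 to each column of a fixed matrix $B$, and argue likewise for $S_R$. We obtain events $\mathcal G_C,\mathcal G_R$, each of probability at least $0.99$, with

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal G_C}\|(L_C-U^T)B\|_F^2\big]&\le\frac{16c}{s_c}\|(I-P)B\|_F^2,\\ \mathbb E\big[\mathbf 1_{\mathcal G_R}\|(L_R-V^T)B'\|_F^2\big]&\le\frac{16r}{s_r}\|(I-Q)B'\|_F^2.\end{aligned}\tag{A.2}$$

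The two sides are independent. Condition on $S_R$ and use the first bound with $B=A(L_R-V^T)^T$. Then use the second with $B'=A^T(I-P)$. By (3.2),

$$\mathbb E\big[\mathbf 1_{\mathcal G_C\cap\mathcal G_R}\|\hat Y-Y^\star\|_F^2\big]\le\frac{256\,cr}{s_cs_r}\|(I-P)A(I-Q)\|_F^2\le\frac{256\,\epsilon}\kappa\mathrm{OPT}^2 .$$

By Markov's inequality, both events hold and $\|\hat Y-Y^\star\|_F^2\le2\epsilon\,\mathrm{OPT}^2$, except with probability at most $0.02+128/\kappa$. Since $C\hat XR=U\hat YV^T$, the error bound follows from (2.1).

For the time, obtain $T_C$ from $C^TC$ by Cholesky factorization and form $S_CU=S_CCT_C^{-1}$ in $O(s_cc^2)$ operations. If block $j$ has $b_j$ rows, round $j$ costs $O(b_jc^2+c^2d_j)$ to prepare and $O(b_jc+cd_j)$ per sketched vector. On $\mathcal G_C$ these sum to $O(s_cc^2)$ and $O(s_cc)$. The analogous bounds hold for $L_R$.

The term $L_CAL_R^T$ is computed from $S_CAS_R^T$, starting on the side with the smaller of $c,r$. The other two terms are $L_CAV=(L_CAR^T)T_R^{-1}$ and $U^TAL_R^T=T_C^{-T}(C^TAL_R^T)$. Together with the final triangular solves, these steps cost

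$$O\big(s_cs_r\min(c,r)+(s_c+s_r)cr+c^3+r^3\big).$$

Finally, $s_ccr\le s_cc^2+s_cs_r\min(c,r)$, and symmetrically for $s_rcr$. ∎

## Appendix B. Proof of Theorem 2

Put $E=I-S_{C,j}^TS_{C,j}$ and $E'=I-S_{R,j}^TS_{R,j}$, so that $(I-\Phi_j)(B)=EBE'$. Fix matrices $Z$ and $B$ with rows $z_u^T$ and $b_v^T$. Then $\langle Z,EBE'\rangle=\langle ZE'B^T,E\rangle$. Applying (2.2) first to $E$ and then to $E'$ gives

$$\mathbb E\langle Z,EBE'\rangle^2\le\frac{2^{j+1}}{s_c}\sum_{u,v}\mathbb E(z_u^TE'b_v)^2\le\frac{4^{j+1}}{s_cs_r}\|Z\|_F^2\|B\|_F^2.\tag{B.1}$$

The blocks of round $j$ are independent of the earlier rounds. We may therefore sum (B.1) over the $d_j$ orthonormal matrices $Z$ that make up $U_j$. This gives (A.1) with $d=q$ and

$$\theta=\frac{16q}{s_cs_r}\le\frac{16\epsilon}\kappa\le10^{-6}.$$

Lemma 2 yields $\mathbb E[\mathbf 1_{\mathcal G}\|\hat B-B^\star\|_F^2]\le(32\epsilon/\kappa)\|A-B^\star\|_F^2$. By Markov's inequality and (2.1), the failure probability is at most $0.01+16/\kappa$.

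Orthonormalizing the basis costs $O(q^2mn)$. Each round applies $\Phi_j$ to $O(q)$ matrices at cost $O(mn(s_c+s_r))$ each. It also takes $O(q^2)$ inner products and diagonalizes a matrix of order at most $q\le mn$. This gives the stated time. With $s_c=s_r=\lceil\sqrt{\kappa q/\epsilon}\rceil$, the number of products is at most $4s_c+2J=O(\sqrt{q/\epsilon})$. ∎

## Appendix C. Proof of Theorem 3

All three parts follow from one lemma. It uses the familiar fact that the unqueried part of a Gaussian matrix stays Gaussian. A related argument gives the lower bound for sparsity patterns in Amsel et al. (2024).

**Lemma 3.** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian. Suppose it is independent of the method's randomness and of a possibly random space $\mathcal F$ with orthonormal basis $B_1,\dots,B_q$. Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the spans of the left and right query vectors, which may be adaptive. Put*

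$$v=\sum_i\|(I-\Pi_1)B_i(I-\Pi_2)\|_F^2 .$$

*If $\Pr(v\ge q/4)\ge0.96$, and the method attains a $(1+\epsilon)$-relative error with probability at least $0.9$, then $mn>q/(1200\epsilon)$.*

*Proof.* Condition on $\mathcal F$, the method's randomness and all answers. Each answer is a linear function of $A$ chosen from the earlier answers. By induction on the queries, the conditional law of $A$ is that of $A_0+(I-\Pi_1)G(I-\Pi_2)$, with $A_0$ fixed and $G$ standard Gaussian.

The output $\hat B$ is now fixed. The coordinates $g_i=\langle B_i,A-\hat B\rangle$ are Gaussian with total variance $v$. Let $\zeta=\sum_ig_i^2=\|B^\star-\hat B\|_F^2$, so that $\mathbb E\zeta\ge v$. A Gaussian variable of any mean has $\mathbb Eg_i^4\le3(\mathbb Eg_i^2)^2$. Cauchy–Schwarz then gives $\mathbb E\zeta^2\le3(\mathbb E\zeta)^2$. When $v>0$, the Paley–Zygmund inequality gives $\zeta>v/10$ with conditional probability at least $0.27$.

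Unconditionally, $\Pr(\zeta>q/40)\ge0.96\cdot0.27>0.25$. On the other hand, by (2.1) a successful run has $\zeta\le3\epsilon\|A\|_F^2$. Also $\|A\|_F^2\le10mn$ with probability at least $0.9$. Thus $\Pr(\zeta\le30\epsilon mn)\ge0.8$. The two events intersect, so $q/40<30\epsilon mn$. ∎

**Proof of Theorem 3.** (a) By padding inputs with zeros, we may assume $m=100(s_c+c)$ and $n=100(s_r+r)$. Draw $C$ and $R^T$ uniformly among matrices with orthonormal columns. Then $q=cr$ and

$$v=\|(I-\Pi_1)C\|_F^2\,\|R(I-\Pi_2)\|_F^2 .$$

By obliviousness, $\mathbb E\|\Pi_1C\|_F^2\le cs_c/m\le c/100$. So the first factor is at least $c/2$ with probability at least $0.98$. Likewise, the second is at least $r/2$ with probability at least $0.98$. Lemma 3 gives $10^4(s_c+c)(s_r+r)>cr/(1200\epsilon)$.

(b) The matrix $S_CAS_R^T$ can be computed from $S_CA$. Hence (a) applies with no right queries and gives $(s_c+c)r\ge c_0cr/\epsilon$. The other bound is symmetric.

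(c) Take $m=n=\lfloor\sqrt{q/(1200\epsilon)}\rfloor$. The assumption on $\epsilon$ gives $q\le n^2$.

If $q\ge n$, let the $B_i$ be $q$ matrix units lying on $\lceil q/n\rceil$ cyclic diagonals. If $q<n$, let them be the normalized diagonal indicator matrices of $q$ disjoint sets of size $\lfloor n/q\rfloor$. In both cases, $\sum_iB_iB_i^T$ and $\sum_iB_i^TB_i$ are at most $(2q/n)I$. After $t\le n/4$ products,

$$v\ge q-\sum_i\|\Pi_1B_i\|_F^2-\sum_i\|B_i\Pi_2\|_F^2\ge q-\frac{2qt}n\ge\frac q2 .$$

If the method succeeded, Lemma 3 would give $n^2>q/(1200\epsilon)$, which is false. So more than $n/4$ products are needed. ∎

## Appendix D. Proof of Theorem 4

Put $E_C=L_C-U^T$, $E_R=L_R-V^T$ and $\mathcal G=\mathcal G_C\cap\mathcal G_R$. Then

$$Y^{(0)}-Y^\star=E_CAV+U^TAE_R^T+E_CAE_R^T .$$

The matrices $(I-P)AV$, $U^TA(I-Q)$ and $(I-P)A(I-Q)$ each have Frobenius norm at most $\mathrm{OPT}$. By (A.2),

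$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Y^{(0)}-Y^\star\|_F^2\big]\le3\Big(\frac{32}\kappa+\frac{256}{\kappa^2}\Big)\mathrm{OPT}^2\le\mathrm{OPT}^2 .$$

By (2.1), the residual $N=A-UY^{(0)}V^T$ satisfies $\mathbb E[\mathbf 1_{\mathcal G}\|N\|_F^2]\le2\,\mathrm{OPT}^2$.

Condition on step 1. By (2.3), $\mathbb E\|U^TS_i^TS_ix\|^2\le3\|x\|^2$, and likewise for $S_i'$. The $t$ summands in step 3 are independent. Each has mean $U^TNV=Y^\star-Y^{(0)}$ and second moment at most $9\|N\|_F^2$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Y^{(1)}-Y^\star\|_F^2\big]\le18\,\mathrm{OPT}^2/t .$$

By Markov's inequality and (2.1), the failure probability is at most $0.02+9/(t\epsilon)\le0.05$.

In the SPSD case, $Y^\star=U^TKU$ lies in the SPSD cone, which is closed and convex. So step 4 does not increase the distance to $Y^\star$. Since $T_R=T_C$, the output is SPSD.

Step 1 reads $O(cr)$ entries, and step 3 reads at most $tcr$. On $\mathcal G$, the bases and the leverage scores of all rounds cost $O(mc^2+nr^2)$, because the dimensions $d_j$ decrease geometrically. Computing $Y^{(0)}$, the projection and the output costs $O(c^3+r^3)$. Each summand in step 3 costs $O(cr(c+r))$. ∎

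## Appendix E. Proof of Theorem 5

We use the following results of Halko et al. (2011, Propositions 10.1 and 10.2, Theorems 10.5 and 10.6).

**Lemma 4.** *Let $G$ denote a standard Gaussian matrix, and let $h\ge2$.*

*(i) For fixed $B,B'$, we have $\mathbb E\|BGB'\|_2\le\|B\|_2\|B'\|_F+\|B\|_F\|B'\|_2$.*

*(ii) If $G$ is $2h\times h$, then $\mathbb E\|G^\dagger\|_2\le e\sqrt{2/h}$.*

*(iii) If $G$ is $n\times2h$ with $2h\le\min(m,n)$, and $P$ projects orthogonally onto the range of $AG$, then*

$$\mathbb E\|(I-P)A\|_F\le\sqrt3\,\|A-A_h\|_F,$$

$$\mathbb E\|(I-P)A\|_2\le(1+\sqrt2)\,\sigma_{h+1}(A)+e\sqrt{2/h}\,\|A-A_h\|_F .$$

The main step is a bound on truncation under centered noise, with no assumption of a spectral gap. Identity (E.2) below is the excess-risk representation used for PCA by Reiß and Wahl (2020).

**Lemma 5.** *Let $X\in\mathbb R^{d\times d}$, $1\le k<d$ and $\tau=\|X-X_k\|_F$. Let $\Delta$ be a centered Gaussian matrix with $\mathbb E\langle Z,\Delta\rangle^2\le\nu^2\|Z\|_F^2$ for all $Z$. Then*

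$$\mathbb E\|X-(X+\Delta)_k\|_F^2\le\tau^2+46\,k\nu\tau+1640\,kd\nu^2 .$$

*Proof.* **Reduction to independent entries.** Let $f(Y)=\max_W\|WY\|_F^2$, where $W$ ranges over the orthogonal projectors of rank $k$. This function is convex, and $f(X)=\|X\|_F^2-\tau^2$.

Write $(X+\Delta)_k=W(X+\Delta)$ with $W$ a maximizer for $X+\Delta$. The parallelogram law gives

$$\|WX\|_F^2+\|W(X+2\Delta)\|_F^2=2f(X+\Delta)+2\|W\Delta\|_F^2 .$$

Therefore

$$\|X-(X+\Delta)_k\|_F^2=\|X\|_F^2-\|WX\|_F^2+\|W\Delta\|_F^2\le\|X\|_F^2-2f(X+\Delta)+f(X+2\Delta).$$

By Jensen's inequality, $\mathbb Ef(X+\Delta)\ge f(X)$. Adding a suitable independent centered Gaussian matrix to $\Delta$ produces $\nu G$ with $G$ standard. So Jensen's inequality also gives $\mathbb Ef(X+2\Delta)\le\mathbb Ef(X+\eta G)$, where $\eta=2\nu$. Thus

$$\mathbb E\|X-(X+\Delta)_k\|_F^2\le\tau^2+\mathbb Ef(X+\eta G)-f(X).\tag{E.1}$$

**The loss of a projector.** By rotational invariance of $G$, assume $X=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$. Let $W_\star$ project onto the first $k$ coordinates. For any rank-$k$ orthogonal projector $W$, put $D=W-W_\star$ and $\delta_j=|D_{jj}|\le1$.

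Since $W^2=W$, the $j$th row and the $j$th column of $D$ both have squared norm $\delta_j$. Since $\mathrm{tr}\,D=0$, we have $\sum_{j\le k}\delta_j=\sum_{j>k}\delta_j\le k$. With $\mu=\sigma_{k+1}^2$, it follows that

$$g:=f(X)-\|WX\|_F^2=\sum_j\delta_j\,|\sigma_j^2-\mu| .\tag{E.2}$$

Let $\mathcal I=\{j:\mu/2<\sigma_j^2<2\mu\}$, let $\Pi$ be its coordinate projector, and let $p$ be the number of $j\in\mathcal I$ with $j>k$. None of these depends on $W$. We have $|\mathcal I|\le k+p$ and $p\mu\le2\tau^2$. For $j\notin\mathcal I$, we have $\max(\sigma_j^2,\mu)\le2|\sigma_j^2-\mu|$, so

$$\sum_{j\notin\mathcal I}\delta_j\max(\sigma_j^2,\mu)\le2g.$$

Split $DX=N_1+N_2$, where

$$N_1=\Pi DX\Pi,\qquad N_2=DX(I-\Pi)+(I-\Pi)DX\Pi .$$

Their ranks are at most $2k$ and $4k$, and

$$\|N_1\|_F^2\le2\mu\|D\|_F^2=4\mu\sum_{j>k}\delta_j\le4\mu\min(k,p)+8g,$$

$$\|N_2\|_F^2\le\sum_{j\notin\mathcal I}\delta_j\sigma_j^2+2\mu\sum_{j\notin\mathcal I}\delta_j\le6g .$$

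Now use $\|N\|_*\le\sqrt{\mathrm{rank}\,N}\,\|N\|_F$, the duality of the nuclear and spectral norms, and $4+\sqrt{24}<9$. We obtain

$$\langle DX,G\rangle\le9\sqrt{kg}\,\|G\|_2+\sqrt{8k\mu\min(k,p)}\,\|\Pi G\Pi\|_2 .$$

**Taking the maximum.** For every $W$,

$$\|W(X+\eta G)\|_F^2-f(X)\le-g+2\eta\langle DX,G\rangle+2\eta\langle W_\star X,G\rangle+k\eta^2\|G\|_2^2 .$$

Since $-g+18\eta\sqrt{kg}\,\|G\|_2\le81k\eta^2\|G\|_2^2$, we get

$$f(X+\eta G)-f(X)\le82k\eta^2\|G\|_2^2+2\eta\sqrt{8k\mu\min(k,p)}\,\|\Pi G\Pi\|_2+2\eta\langle W_\star X,G\rangle .$$

The last term has mean zero. Lemma 4(i) gives $\mathbb E\|\Pi G\Pi\|_2\le2\sqrt{k+p}$ and $\mathbb E\|G\|_2\le2\sqrt d$. By the Gaussian Poincaré inequality, $\mathrm{Var}\|G\|_2\le1$, so $\mathbb E\|G\|_2^2\le5d$. Using $\min(k,p)(k+p)\le2kp$,

$$\mathbb Ef(X+\eta G)-f(X)\le410\,kd\eta^2+16\,k\eta\sqrt{\mu p}\le410\,kd\eta^2+23\,k\eta\tau .$$

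Substituting this into (E.1) with $\eta=2\nu$ proves the lemma. ∎

**Proof of Theorem 5.** Put $\tau=\|A-A_k\|_F$, $P=UU^T$, $Q=VV^T$ and $A_\perp=(I-P)A(I-Q)$. Define

$$\beta=\max\{\|(I-P)A\|_2,\ \|A(I-Q)\|_2\},\qquad \nu=\|(S_CU)^\dagger\|_2\,\|A_\perp S_R^T\|_2\,\|(S_RV)^\dagger\|_2 .$$

**Bounds on $\beta$ and $\nu$.** Let $h=d/2\ge2k$. Then $\sigma_{h+1}(A)^2\le2\tau^2/h$ and $\|A-A_h\|_F\le\tau$. By Lemma 4(iii), each norm in $\beta$ has mean at most $11\tau/\sqrt d$, and $\mathbb E\|A_\perp\|_F\le\sqrt3\,\tau$. By Lemma 4(i),

$$\mathbb E\|A_\perp S_R^T\|_2\le\sqrt{2d}\,\mathbb E\|A_\perp\|_2+\mathbb E\|A_\perp\|_F\le18\tau .$$

By Lemma 4(ii), each pseudoinverse has mean norm at most $4/\sqrt d$. Apply Markov's inequality to these five quantities. With probability at least $0.95$,

$$\beta=O(\tau/\sqrt d)\qquad\text{and}\qquad\nu=O(\tau/d).\tag{E.3}$$

Condition on $\Omega$, $\Psi$, $S_R$ and $S_CU$. These determine $\beta$ and $\nu$, and we assume that (E.3) holds.

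**The exact core.** This step follows Clarkson and Woodruff (2017) and Ye et al. (2019). Put $N=A-A_k$, $D_1=(I-P)A_k$ and $D_2=PA_k(I-Q)$. Then $A-PA_kQ=N+D_1+D_2$ and $\langle D_1,D_2\rangle=0$.

Each of $A_k$ and $N$ can be obtained from $A$ by an orthogonal projection on either side. So $D_1$, $D_2$, $(I-P)N$ and $N(I-Q)$ all have spectral norm at most $\beta$. Since $D_1,D_2$ have rank at most $k$, we have $\|D_i\|_F^2\le k\beta^2$ and

$$\langle N,D_1\rangle=\langle(I-P)N,D_1\rangle\le k\beta^2,\qquad\langle N,D_2\rangle=\langle N(I-Q),D_2\rangle\le k\beta^2 .$$

Let $X=U^TAV$. By (2.1), $X_k$ is an optimal core of rank at most $k$. Hence

$$\|A-UX_kV^T\|_F^2\le\|A-PA_kQ\|_F^2\le\tau^2+6k\beta^2.\tag{E.4}$$

**The estimated core.** By (3.2),

$$\Delta:=\hat Y-X=-(S_CU)^\dagger\,S_C(I-P)\,B,\qquad B=A_\perp S_R^T\big((S_RV)^\dagger\big)^T .$$

Given $U$, the Gaussian matrices $S_C(I-P)$ and $S_CU$ are independent. Under our conditioning, $\Delta$ is therefore centered Gaussian, and

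$$\mathbb E\langle Z,\Delta\rangle^2=\big\|\big((S_CU)^\dagger\big)^TZB^T\big\|_F^2\le\nu^2\|Z\|_F^2 .$$

Also $\|X-X_k\|_F\le\tau$, because $\sigma_j(X)\le\sigma_j(A)$ for all $j$. By Lemma 5 and (E.3), the nonnegative variable

$$\Gamma=\|X-\hat Y_k\|_F^2-\|X-X_k\|_F^2$$

has conditional mean $O(k\tau^2/d)$. So $\Gamma=O(k\tau^2/d)$ with conditional probability at least $0.95$.

By (2.1) and (E.4), with total probability at least $0.9$,

$$\|A-\hat A\|_F^2=\|A-UX_kV^T\|_F^2+\Gamma\le\big(1+O(k/d)\big)\tau^2 .$$

All implied constants are absolute, so a sufficiently large $\kappa'$ gives the error bound. The four sketches take $6d$ products, $O(d\,\mathrm{nnz}(A)+(m+n)d)$ time and $O((m+n)d)$ space. The remaining steps take $O((m+n)d^2)$ time. ∎
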